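# Minimaxity of the Gavrilov–Benjamini–Sarkar Step-Down Procedure up to a Vanishing Number of Errors in Sparse Gaussian Sequence Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A procedure can attain the sharp minimax constant for normalized Hamming loss and still make many avoidable errors, because dividing by the sparsity $s$ hides any excess of size $o(s)$. For signals of magnitude at least $\sqrt{2\log(n/s)}+b$, with $b$ fixed, Ghosh (2026) proved that the excess of the Gavrilov–Benjamini–Sarkar (GBS) step-down procedure is $o(s)$. We remove the normalization. At an explicit level, the worst-case expected number of errors of GBS exceeds the exact minimax value by $O\{(1\vee b)/\sqrt{\log(n/s)}\}$. The bound is nonasymptotic, holds for every $s\ge1$, allows $b$ to grow like $\sqrt{\log(n/s)}$, and extends to heterogeneous signals. When the minimax risk is at least one, no choice of deterministic step-down critical values improves its order. For fixed $b$, we compute the cost of other levels and show that the known sufficient condition for first-order minimaxity is also necessary. Finally, a cross-fitted GBS procedure has a vanishing excess without knowing $s$ or $b$.

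## 1. Introduction

Consider independent observations
$$X_i=\theta_i+Z_i,\qquad Z_i\sim N(0,1),\qquad i=1,\dots,n,$$
and the simultaneous tests of $H_{0i}:\theta_i=0$ against $H_{1i}:\theta_i\ne0$. Only $s\ll n$ of the means are nonzero. The Hamming loss of a procedure counts its false rejections and its missed signals.

Write $a_*=\sqrt{2\log(n/s)}$, and suppose that every signal has magnitude at least $a_*+b$. Abraham, Castillo and Roquain (2024) identified the minimax Hamming risk as $s\{\bar\Phi(b)+o(1)\}$. They showed that the Benjamini–Hochberg (BH) and empirical Bayes $\ell$-value procedures attain it. Ghosh (2026, Theorem 1) proved the same for the step-down procedure of Gavrilov, Benjamini and Sarkar (2009). His theorem assumes that $b$ is fixed, that $s\to\infty$ and $n/s\to\infty$, and that the nominal level satisfies
$$\alpha\to0,\qquad \log(1/\alpha)=o(a_*).\tag{1}$$
It bounds the number of avoidable errors by $o(s)$. Ghosh points to growing $b$ and to the sharpness of (1) as open questions. He also notes that his conclusions are additive, and need not be sharp in ratio when the normalized risk vanishes.

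Finer results concern related benchmarks. In two-group mixture models, Bogdan et al. (2011) and Neuvial and Roquain (2012) compared BH with the Bayes rule. For the Gaussian location model with polynomial sparsity, the latter authors bounded the relative excess risk by $O(1/\sqrt{\log n})$. They also chose the level by matching the population FDR threshold to the optimal threshold, an idea that we adopt.

For nonrandom supports of size at most $s$, Butucea et al. (2018) compared the minimax risk with the risk of the best fixed threshold. At fixed $b$ their remainder has order $\sqrt{s\log s}$. For exactly $s$ signals with a common known law, Butucea et al. (2023) found the minimax selector and showed that selecting the $s$ largest likelihood ratios is optimal within a factor of two.

Comparing fixed thresholds with arbitrary rules is also a classical problem of compound decision theory (Hannan and Robbins, 1955). Hannan and Huang (1972) bounded the gap in total risk by $O(\sqrt n)$ for finitely many fixed laws. Bounded or logarithmic gaps are known for squared error loss (Greenshtein and Ritov, 2009; Han and Niles-Weed, 2024; Liang and Han, 2025). None of these results locates the sparse minimax Hamming risk to within a bounded number of errors.

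This paper makes four contributions. First, we reduce the excess of GBS from $o(s)$ to $O\{(1\vee b)/a_*\}$ at an explicit level, and prove a matching lower bound for all step-down rules with deterministic critical values. Second, we determine the excess at every level satisfying (1), and prove that (1) is necessary for first-order minimaxity. Third, we obtain a vanishing excess with data-driven levels. Fourth, we extend the upper bound to heterogeneous classes, where it gives sharpness in ratio whenever the minimax risk diverges.

The upper bound uses a leave-one-out representation of a kind familiar from FDR proofs, together with a quantitative form of the initial-crossing argument of Ghosh (2026). Its main new step is that deleting one observation changes the stopping rank by $O(1)$ in expectation. The lower bound compares two permutation mixtures through a third law, in which one signal is hidden among the nulls. This is similar in spirit to the analysis of shuffled data by Balle et al. (2019).

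Section 2 sets out the framework. Section 3 states the theorems and derives them from the lemmas in the Appendix. Section 4 discusses their scope.

### Notation

The standard normal density, distribution function and upper tail are $\phi$, $\Phi$ and $\bar\Phi$. The letter $C$ denotes a positive constant that may change between occurrences. It depends only on the fixed parameter of the statement at hand, which is $K$, $q$ or $b$. We write $x\lesssim y$ for $x\le Cy$, and $x\asymp y$ when also $y\lesssim x$. Dependence on $n$ is usually suppressed.

## 2. Sparse Gaussian Model, Minimax Framework, and the GBS Procedure

### 2.1 Sparse Gaussian Sequence Model

Let $S_\theta=\{i:\theta_i\ne0\}$ have $s\ge1$ elements, and put $m=n-s>s$. The $p$-values are $P_i=2\bar\Phi(|X_i|)$. With $z(u)=\bar\Phi^{-1}(u/2)$, a mean of magnitude $\mu$ gives a $p$-value with distribution function
$$G_\mu(u)=\bar\Phi(z(u)-\mu)+\bar\Phi(z(u)+\mu).$$
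Its derivative is $L_\mu(z(u))$, where $L_\mu(y)=e^{-\mu^2/2}\cosh(\mu y)$. The function $G_\mu(u)$ is concave in $u$ and increasing in $\mu\ge0$. We write $f_\mu=2\phi L_\mu$ and $W_\mu$ for the density and distribution function of $|\mu+Z_1|$.

### 2.2 Beta-Min Parameter Classes and the Excess Number of Errors

The beta-min class is
$$\Theta_b=\{\theta:\ |S_\theta|=s,\ |\theta_i|\ge a_*+b\text{ for }i\in S_\theta\}.$$
Let $V$ and $T$ be the numbers of false positives and false negatives of a rule $\varphi$. For a class $\Theta$, define
$$H(\theta,\varphi)=\mathbb E_\theta(V+T),\qquad M(\Theta)=\inf_\varphi\sup_{\theta\in\Theta}H(\theta,\varphi),\qquad \mathcal E(\varphi,\Theta)=\sup_{\theta\in\Theta}H(\theta,\varphi)-M(\Theta).$$
The infimum is over all rules, including randomized ones. None of these quantities is divided by $s$.

### 2.3 Heterogeneous Signal-Strength Framework

For a vector $a=(a_1,\dots,a_s)$ of positive numbers, $\Theta(a,s)$ consists of those $\theta$ whose support can be listed as $i_1,\dots,i_s$ with $|\theta_{i_j}|\ge a_j$. The choice $a_j\equiv a_*+b$ gives $\Theta_b$. Put
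$$\Gamma_a(u)=\sum_{j=1}^sG_{a_j}(u),\qquad F_a(u)=mu+\Gamma_a(u),\qquad \Psi_a(u)=mu+s-\Gamma_a(u).$$
The functions $\Gamma_\theta,F_\theta,\Psi_\theta$ are formed in the same way from the nonzero $|\theta_i|$.

Rejecting all $P_i\le u$ has maximal risk $\Psi_a(u)$ over $\Theta(a,s)$. This strictly convex function is minimized at the solution $u_\circ$ of $\Gamma_a'(u_\circ)=m$. We write
$$\Psi_\circ=\Psi_a(u_\circ),\qquad t=z(u_\circ).$$
For $\Theta_b$, with $\mu=a_*+b$, one has $t=\mu^{-1}\operatorname{arcosh}\{(m/s)e^{\mu^2/2}\}$.

**Assumption 1 (Signal strengths).** For some $K\ge1$ and $1\le B\le Ka_*$, at least $s/K$ of the $a_j$ lie in $[a_*-K,\ a_*+B]$.

The remaining strengths are arbitrary. If $-K\le b\le Ka_*$, then $\Theta_b$ satisfies the assumption with $B=1\vee b$.

### 2.4 The GBS Step-Down Procedure

A step-down rule with critical values $c_1\le\dots\le c_n$ rejects the $R$ smallest $p$-values, where $R\ge0$ is maximal subject to $P_{(j)}\le c_j$ for all $j\le R$. The GBS rule $\varphi^\alpha$ uses $c_j=c_\alpha(j)$, where
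$$c_\alpha(x)=\frac{\alpha x}{n+1-(1-\alpha)x},\qquad\text{so that}\qquad \frac{c_\alpha(x)}{1-c_\alpha(x)}=\frac{\alpha x}{n+1-x}.\tag{2}$$
Let $r_\alpha$ be the smallest positive solution of $r=F_a(c_\alpha(r))$. We call $u_\alpha=c_\alpha(r_\alpha)$ the population threshold of GBS. The level designed to make it equal to $u_\circ$ is
$$\alpha_\circ=\frac{u_\circ}{1-u_\circ}\cdot\frac{n+1-F_a(u_\circ)}{F_a(u_\circ)}.\tag{3}$$

## 3. Unnormalized Minimaxity of the GBS Procedure

### 3.1 Minimaxity under the Beta-Min Framework

Our main result compares GBS with the exact finite-sample minimax risk.

**Theorem 1 (Minimaxity up to a vanishing number of errors).** *For every $K\ge1$ there is a constant $C$ such that, for all $s\ge1$, $n\ge Cs$ and $-K\le b\le Ka_*$,*
$$\Psi_\circ-C\,\frac{1\vee b}{a_*}\ \le\ M(\Theta_b)\ \le\ \sup_{\theta\in\Theta_b}H(\theta,\varphi^{\alpha_\circ})\ \le\ \Psi_\circ+\frac C{a_*}.$$
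*In particular,*
$$\mathcal E(\varphi^{\alpha_\circ},\Theta_b)\lesssim\frac{1\vee b}{\sqrt{\log(n/s)}}.$$

**Proof of Theorem 1.** The first inequality is Lemma 9 with $B=1\vee b$. By Lemma 7, the level $\alpha_\circ$ is $O(1/a_*)$, satisfies the hypotheses of Lemma 6, and has population threshold $u_\circ$. Lemma 6 then gives the last inequality. ∎

The excess is bounded throughout this range of $b$. It tends to zero if $n/s\to\infty$ and $b=o(a_*)$, however fast $s$ grows. The next result shows that its order is correct.

**Theorem 2 (Optimality among step-down rules).** *In the setting of Theorem 1, suppose that $M(\Theta_b)\ge1$. Then every step-down rule $\varphi$ with deterministic critical values satisfies*
$$\mathcal E(\varphi,\Theta_b)\gtrsim\frac{1\vee b}{\sqrt{\log(n/s)}}.$$
*The critical values may depend on $n$, $s$ and $b$.*

**Proof of Theorem 2.** By Lemma 10, the maximal risk of $\varphi$ is at least $\Psi_\circ$. Since $\Psi_\circ\ge M(\Theta_b)\ge1$, Lemma 11 gives $\Psi_\circ-M(\Theta_b)\gtrsim(1\vee b)/a_*$. ∎

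We next measure the cost of using another level. Put $\psi(x)=x-1-\log x$.

**Theorem 3 (Effect of the nominal level).** *Fix $b\in\mathbb R$, and let $s\to\infty$ and $n/s\to\infty$.*

*(a) We have $\alpha_\circ\sim\phi(b)/\{\Phi(b)a_*\}$ and*
$$\frac{M(\Theta_b)}s=\bar\Phi(b)+\frac{\phi(b)(1+\log2+b^2/2)+o(1)}{a_*}.$$

*(b) If $\alpha$ satisfies (1), then*
$$\mathcal E(\varphi^\alpha,\Theta_b)=\{1+o(1)\}\frac{s\,\phi(b)}{a_*}\,\psi\Big(\frac{\alpha}{\alpha_\circ}\Big)+O\Big(\alpha+\frac1{a_*}\Big).$$

*(c) A sequence of levels in $(0,1)$ gives $\mathcal E(\varphi^\alpha,\Theta_b)=o(s)$ if and only if it satisfies (1).*

**Proof of Theorem 3.** Parts (a) and (b) follow from Lemmas 6, 9 and 12. Under (1), the expression in (b) is $o(s)$. This recovers Theorem 1 of Ghosh (2026).

For necessity, let all signals equal $a_*+b$. Lemma 10 gives $H(\theta,\varphi^\alpha)\ge\Psi_a(\mathbb E_\theta V/m)$, and Lemma 12 gives $mu_\circ\asymp s/a_*$.

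Suppose that $\alpha\ge\varepsilon$ along a subsequence, where $\varepsilon>0$ may be taken small. The count $V$ is nondecreasing in $\alpha$. Lemmas 3 and 5 at level $\varepsilon$ therefore give $\mathbb E_\theta V\ge\varepsilon's$ eventually, for some $\varepsilon'>0$. Since $\Psi_a$ increases to the right of $u_\circ$, the quantile formula (5) yields
$$H(\theta,\varphi^\alpha)\ge\Psi_a(\varepsilon's/m)=s\{\bar\Phi(b)+\varepsilon'+o(1)\}.$$

Suppose instead that $\log(1/\alpha)\ge\varepsilon a_*$ along a subsequence. Lemma 2(c) gives $\mathbb E_\theta V\le4se^{-\varepsilon a_*}$ eventually. Since $\Psi_a$ decreases to the left of $u_\circ$,
$$H(\theta,\varphi^\alpha)\ge\Psi_a(4se^{-\varepsilon a_*}/m)=s\{\bar\Phi(b-\varepsilon)+o(1)\}.$$
In neither case is the excess $o(s)$. ∎

The level $\alpha_\circ$ depends on $s$ and $b$. We remove this dependence by cross-fitting, a standard device (see, for example, Schick, 1986). For $0<p<1/2$ and $\mu>0$, define
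$$\mathcal A(p,\mu)=\frac{u(1-F)}{(1-u)F},\quad\text{where}\quad z(u)=\frac1\mu\operatorname{arcosh}\Big(\frac{1-p}pe^{\mu^2/2}\Big),\quad F=(1-p)u+pG_\mu(u).$$
Also put $\pi_y(\mu)=1-W_\mu(y)-2\bar\Phi(y)$.

Split the coordinates uniformly at random into two blocks of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=\lceil n/2\rceil$. Within a block, let $\hat\pi_y$ be the fraction of observations with $|X_i|\ge y$, minus $2\bar\Phi(y)$. Each block produces a level $\hat\alpha$ as follows.

1. Let $\tau$ be the least integer $y\ge4$ with $\hat\pi_y\ge2\bar\Phi(y)$. If there is none, set $\hat\alpha=1/2$ and stop.
2. Let $\hat\mu$ be the smallest minimizer of $|\hat\pi_{\tau+2}-\hat\pi_{\tau+1}\pi_{\tau+2}(\mu)/\pi_{\tau+1}(\mu)|$ over $|\mu-\tau|\le\log\tau$. Put $\hat p=\hat\pi_{\tau+1}/\pi_{\tau+1}(\hat\mu)$.
3. If $0<\hat p<1/2$, let $\hat\alpha$ be the point of $[\tau^{-2},\tau^{-1/2}]$ nearest to $\mathcal A(\hat p,\hat\mu)$. Otherwise set $\hat\alpha=1/\tau$.

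The rule $\hat\varphi$ runs GBS separately on each block, at the level produced by the other block.

**Theorem 4 (Adaptation to sparsity and signal strength).** *For every fixed $b\in\mathbb R$, as $s\to\infty$ and $n/s\to\infty$,*
$$\mathcal E(\hat\varphi,\Theta_b)=O\Big(\frac1{\sqrt{\log(n/s)}}+\frac1s\Big)\longrightarrow0.$$

**Proof of Theorem 4.** Fix $\theta\in\Theta_b$, and put $\mu=a_*+b$ and $D=\sum_{i\in S_\theta}\min(1,|\theta_i|-\mu)$. Let block $k$ contain $s_k$ signals and contribute $D_k$ to $D$. Let $\Psi^{(k)}$ be the threshold risk for that block when all its signals equal $\mu$. Then $\Psi^{(1)}(u_\circ)+\Psi^{(2)}(u_\circ)=\Psi_\circ$.

Condition on the split and on the data in block 1, and take $\mathcal G$, $\Xi$ and $\alpha_\circ'$ from Lemma 13. On $\mathcal G$, the detection boundary of block 2 is $a_*+o(1)$, and
$$(a_*+1)^{-2}\le\hat\alpha\le(a_*-1)^{-1/2}.$$
Lemma 12 holds along every sequence of such blocks and levels, and hence uniformly over them. In particular, the population threshold of block 2 has $z(u_{\hat\alpha})=a_*+o(1)$. At that threshold,
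$$G_{|\theta_i|}(u_{\hat\alpha})-G_\mu(u_{\hat\alpha})\gtrsim\min(1,|\theta_i|-\mu),\qquad i\in S_\theta.$$
By Lemmas 6 and 12, the conditional risk of block 2 on $\mathcal G$ is at most
$$\Psi^{(2)}(u_\circ)-\frac{D_2}C+C\Big\{\frac s{a_*}\psi\Big(\frac{\hat\alpha}{\alpha_\circ'}\Big)+\hat\alpha+\frac1{a_*}\Big\}.$$

If $D+\Xi\le s/C$, Lemma 13 and $D\le s$ bound the braces by $C(1+D+\Xi^2/s)/a_*$. Otherwise $D\gtrsim s$ or $\Xi\gtrsim s$. The range of $\hat\alpha$ then bounds the braces by
$$Cs/\sqrt{a_*}\ \lesssim\ D/\sqrt{a_*}+\Xi^4/s^3.$$
Off $\mathcal G$, the conditional risk is at most $2s+1$ by Lemma 2(c), because $\hat\alpha\le1/2$.

Take expectations and add the corresponding bound for block 1. This gives
$$H(\theta,\hat\varphi)\le\Psi_\circ-\frac DC+\frac{CD}{\sqrt{a_*}}+\frac C{a_*}+\frac Cs.$$
For large $n$, the two terms in $D$ have a nonpositive sum. Lemma 9 completes the proof. ∎

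### 3.2 Minimaxity over Heterogeneous Signal-Strength Classes

The same precision is available when the signal strengths differ.

**Theorem 5 (Heterogeneous classes).** *For every $K\ge1$ there is a constant $C$ such that, under Assumption 1 and for $n\ge Cs$,*
$$0\le\Psi_\circ-M(\Theta(a,s))\le\frac{CB}{a_*},\qquad \mathcal E(\varphi^{\alpha_\circ},\Theta(a,s))\le\frac{CB}{a_*}.$$
*Moreover, every level $\alpha\le1/C$ with $\Gamma_a(c_\alpha(s))\ge s/K$ satisfies*
$$\big|\mathcal E(\varphi^\alpha,\Theta(a,s))-\{\Psi_a(u_\alpha)-\Psi_\circ\}\big|\le C\Big(\alpha+\frac B{a_*}\Big).$$

Since $B/a_*\le K$, the ratio of the maximal risk of $\varphi^{\alpha_\circ}$ to the minimax risk is $1+O\{1/M(\Theta(a,s))\}$. It tends to one whenever the minimax risk diverges, even if the normalized risk vanishes.

**Proof of Theorem 5.** The fixed threshold $u_\circ$ gives $M(\Theta(a,s))\le\Psi_\circ$, and Lemma 9 bounds the difference. Lemma 6 gives the statement for general $\alpha$. Lemmas 6 and 7 give the statement for $\alpha_\circ$. ∎

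## 4. Discussion

For fixed $b$, the realized Hamming loss of the best fixed threshold fluctuates on the scale $\sqrt s$. Nevertheless, that threshold, calibrated GBS and a minimax rule have maximal expected losses that agree to within $O(1/a_*)$.

Theorem 2 explains the remaining gap. A step-down rule becomes more liberal when it sees many small $p$-values. When the number of signals is known, it pays slightly to do the opposite, because fewer signals remain to be found.

Our results concern Hamming loss, independent noise and exact support size. The lower bound uses additivity over coordinates, so it does not cover $\mathrm{FDP}+\mathrm{FNP}$ loss. Theorem 5 requires Assumption 1, which the first-order heterogeneous theorem of Ghosh (2026) does not need. We have proved adaptation only for beta-min classes with fixed $b$, using a random split. Whether a bounded excess can be attained adaptively over heterogeneous classes is not settled here.

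## Appendix: Technical Lemmas and Proofs

Lemmas 1–7 evaluate the risk of GBS, and Lemmas 8 and 9 bound the minimax risk from below. Lemmas 10–13 concern sharpness and calibration. Throughout, $n/s$ exceeds a sufficiently large constant.

We use the following standard bounds. If $N$ is a sum of independent Bernoulli variables and $\mathbb EN=\nu$, then for $x\ge0$,
$$\mathbb P(N\le\nu-x)\le e^{-x^2/(2\nu)},\qquad \mathbb P(N\ge\nu+x)\le e^{-x^2/\{2(\nu+x)\}},\qquad \max_k\mathbb P(N=k)\le\frac C{\sqrt{1+\operatorname{Var}N}}.\tag{4}$$
The first two are Chernoff bounds. The third follows by Fourier inversion from $|\mathbb Ee^{ixN}|\le\exp\{-(1-\cos x)\operatorname{Var}N\}$.

Mills' inequalities $\phi(z)/(z+1)\le\bar\Phi(z)\le\phi(z)/z$, valid for $z>0$, give $z(u)=\sqrt{2\log(1/u)}+o(1)$ as $u\to0$. Hence, for fixed $\ell\ge0$ and $n/s\to\infty$,
$$\log(un/s)=-\ell a_*+o(a_*)\quad\Longrightarrow\quad z(u)=a_*+\ell+o(1).\tag{5}$$

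**Lemma 1 (Gaussian estimates).** *Uniformly in $\mu\ge0$:*

*(a) $uG_\mu'(u)+u^2|G_\mu''(u)|\le C/z(u)$ whenever $z(u)\ge1$.*

*(b) $f_\mu(y)/W_\mu(y)\le C\{1+(\mu-y)_+\}$ whenever $y\ge1$.*

**Proof of Lemma 1.** Write $z=z(u)$. We have $u\le2\phi(z)/z$, $f_\mu(z)\le2\phi(z-\mu)$ and $G_\mu''(u)=-L_\mu'(z)/\{2\phi(z)\}$, with $L_\mu'\le\mu L_\mu$. The two terms in (a) are therefore at most $2\phi(z-\mu)/z$ and $2\mu\phi(z-\mu)/z^2$. Both are $O(1/z)$.

For (b), put $w=1+(\mu-y)_+$. Then
$$W_\mu(y)\ge\int_{y-1/w}^y\phi(x-\mu)\,dx\ge e^{-3/2}\phi(y-\mu)/w.\qquad∎$$

For a step-down rule, set $c_{n+1}=1$. For a set $I$ of indices, define
$$N^I(u)=\#\{i\notin I:P_i\le u\},\qquad J^I=\min\{j\ge1:N^I(c_j)<j\}.$$
We omit the superscript when $I=\emptyset$, and write $N^i,J^i$ when $I=\{i\}$. Thus $J=R+1$.

**Lemma 2 (Leave-one-out representation).**

*(a) If $I'\subset I$, then $J^I\le J^{I'}$. Equality holds if $P_l>c_{J^I}$ for all $l\in I\setminus I'$.*

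*(b) $H_{0i}$ is rejected if and only if $P_i\le c_{J^i}$. Its rejection probability is $\mathbb E_\theta G_{|\theta_i|}(c_{J^i})$.*

*(c) For GBS, $\mathbb E_\theta V\le\alpha(s+1)/(1-\alpha)$.*

Part (c) is the false-positive bound of Ghosh (2026), which rests on Ghosh and Chakrabarti (2026). We include a short proof.

**Proof of Lemma 2.** The inequality in (a) follows from $N^I\le N^{I'}$. Under the stated condition the two counts agree at $c_{J^I}$, which gives equality.

Exactly $J-1$ of the $p$-values are at most $c_J$, and these are the rejected ones. If $P_i\le c_{J^i}$, then $P_i\le c_J$. If $P_i>c_{J^i}$, then $J=J^i$ by (a), so $H_{0i}$ is not rejected. Since $J^i$ is independent of $P_i$, this proves (b).

For a true null, (2) gives
$$\mathbb E_\theta c_{J^i}=\mathbb E_\theta\Big[\frac{c_{J^i}}{1-c_{J^i}}\mathbf 1\{P_i>c_{J^i}\}\Big]=\mathbb E_\theta\Big[\frac{\alpha J}{n+1-J};\ H_{0i}\text{ is not rejected}\Big].$$
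There are $n+1-J$ nonrejections. Summing over the nulls yields $\mathbb E_\theta V\le\alpha\mathbb E_\theta J\le\alpha(\mathbb E_\theta V+s+1)$. ∎

In the next three lemmas, $q\in(0,1]$ is fixed, the rule is $\varphi^\alpha$, and $\theta$ has $s$ signals. We assume that, for a sufficiently large $C$,
$$\Gamma_\theta(c_\alpha(s))\ge qs,\qquad \eta:=\alpha+1/a_*\le1/C.\tag{6}$$
Put
$$g_i(x)=G_{|\theta_i|}(c_\alpha(x)),\qquad g=\sum_{i=1}^ng_i,\qquad x_0=qs/8,\qquad x_1=\lfloor\sqrt{ns}\rfloor.$$
Let $h_i=1/(a_*s)$ for signals and $h_i=\alpha/n$ for nulls, so that $\sum_ih_i\le\eta$.

**Lemma 3 (Deterministic crossing).**

*(a) On $[x_0,x_1]$ we have $|g_i'|\le Ch_i$, $|g_i''|\le Ch_i/s$ and $g'\le q/4$. On $[1,x_1]$ we have $|g_i'|\le Csh_i$.*

*(b) We have $g(x)\ge2x$ on $(0,x_0]$. The function $g$ has exactly one fixed point $r$ in $(0,x_1]$, and $qs/2\le r\le2s$.*

*(c) $g(1)\gtrsim\exp(\tfrac12\sqrt{\log s})$.*

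Part (c) quantifies the initial-crossing lemma of Ghosh (2026). The rate is needed because an early stop can cost $s$ errors.

**Proof of Lemma 3.** For $0<x\le x_1$, direct calculation gives
$$\frac{\alpha x}{n+1}\le c_\alpha(x)\le\frac{2\alpha x}{n+1},\qquad c_\alpha'(x)\le\frac{2c_\alpha(x)}x,\qquad 0\le c_\alpha''(x)\le\frac{8c_\alpha(x)}{xn}.\tag{7}$$
In this range $c_\alpha(x)\le\sqrt{s/n}$, so $z(c_\alpha(x))\ge a_*/2$. For a signal, Lemma 1(a) now gives $|g_i'(x)|\lesssim1/(a_*x)$ and $|g_i''(x)|\lesssim1/(a_*x^2)$. For a null, $g_i=c_\alpha$. These bounds prove (a), including $g'\le C\eta\le q/4$.

By (6) and (a), $g(x_0)\ge qs/2=4x_0$. For $x\le x_0$, concavity of $F_\theta$ and (7) give
$$g(x)\ge g(x_0)\,c_\alpha(x)/c_\alpha(x_0)\ge2x.$$
Also $g(2s)\le s+4\alpha s<2s$, and $g(x)-x$ is strictly decreasing on $[x_0,x_1]$. Hence the fixed point exists and is unique, and $r=g(r)\ge g(x_0)$. This proves (b).

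For (c), let $z=z(c_\alpha(s))$. At least $qs/2$ signals have $g_i(s)\ge q/2$. Each of them satisfies $|\theta_i|\ge z-C_0$, where $C_0=\bar\Phi^{-1}(q/4)$. Let $\xi>0$ solve $z\xi+\xi^2/2=\log(2s)$. Since $\bar\Phi(z+\xi)\le e^{-z\xi-\xi^2/2}\bar\Phi(z)$, (7) implies $z(c_\alpha(1))\le z+\xi$. Therefore
$$g(1)\ge\frac{qs}2\bar\Phi(\xi+C_0)\ge\frac{qs}2\phi(\xi+C_0+1)\gtrsim e^{(z-C_0-1)\xi}\ge e^{z\xi/2}.$$
Finally, $\log(2s)\le(z\xi+1)^2$ gives $z\xi\ge\sqrt{\log s}-1$. ∎

**Lemma 4 (Concentration and stability of the stopping rank).** *For $|I|\le1$,*
$$\mathbb P_\theta(J^I<x_0)\le Cs^{-2},\qquad \mathbb P_\theta(J^I>x_1)\le e^{-x_1/32},\qquad \mathbb E_\theta(J^I-r)^2\le Cs.$$
*Moreover, $0\le\mathbb E_\theta(J-J^i)\le C$ for every $i$.*

**Proof of Lemma 4.** If $J^I=j$, then $N(c_j)\le j$. For $j<x_0$, this event has probability at most $e^{-g(1)/8}$, by (4) and Lemma 3(b). A union bound and Lemma 3(c) prove the first claim.

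For integers $j\in[r,x_1]$, we have $j-g(j)\ge(j-r)/2$. Hence
$$\mathbb P_\theta(J^I>j)\le\mathbb P_\theta(N(c_j)\ge j)\le e^{-(j-r)^2/(8j)}.$$
Taking $j=x_1\ge2r$ proves the second claim. Summing the tail bounds gives
$$\mathbb E_\theta(J^I-r)_+^2\le Cs+(n+1)^2e^{-x_1/32}\le Cs.$$

For the lower tail, suppose that $J^I\ge x_0$ and $x\le r-J^I\le2x$. Put $x'=(r-2x)\vee x_0$. Then $N(c_\alpha(x'))\le r-x$, whereas its mean $g(x')$ lies in $[r-x/2,r]$. The probability of this event is at most $e^{-x^2/(8r)}$. Summing over $x=2^k\sqrt s$, $k\ge0$, and using the first claim proves the moment bound.

It remains to bound $J-J^i$. Let $\Omega=\{J^i\ge x_0,\ J\le x_1\}$. Suppose that $\Omega$ occurs and that $J-J^i>d$ for an integer $d\ge1$. With $j=J^i$, we have
$$N^i(c_j)\le j-1,\qquad N^i(c_{j+d})\ge j+d-1.$$
Thus some set $I$ of $d$ indices, not containing $i$, has all its $p$-values in $(c_j,c_{j+d}]$. Lemma 2(a) gives $j=J^{I\cup\{i\}}$, and $x_0\le j<j+d\le x_1$.

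For fixed $I$, the variable $J^{I\cup\{i\}}$ is independent of $(P_l)_{l\in I}$. Lemma 3(a) and a union bound therefore give
$$\mathbb P_\theta(\Omega,\ J-J^i>d)\le\sum_{|I|=d}\prod_{l\in I}(Cdh_l)\le\frac{(Cd\eta)^d}{d!}\le2^{-d}.$$
These probabilities are summable. The contribution of $\Omega^c$ is at most $\{\mathbb E_\theta J^2\cdot\mathbb P_\theta(\Omega^c)\}^{1/2}\le C$. ∎

We can now replace GBS by a fixed threshold, with a small error in total over all coordinates.

**Lemma 5 (Rejection probabilities).**
$$\sum_{i=1}^n\big|\mathbb P_\theta(H_{0i}\text{ is rejected})-g_i(r)\big|\le C\eta.$$
*In particular, $|H(\theta,\varphi^\alpha)-\Psi_\theta(c_\alpha(r))|\le C\eta$.*

**Proof of Lemma 5.** By Lemma 3(a), for $1\le x\le n$,
$$|g_i(x)-g_i(r)-g_i'(r)(x-r)|\lesssim\frac{h_i(x-r)^2}s+s^2h_i\mathbf 1\{x<x_0\}+n\mathbf 1\{x>x_1\}.$$
Put $x=J^i$ and take expectations. We have $n^2e^{-x_1/32}\lesssim1/a_*$, since $x_1\ge\sqrt n-1$. Lemmas 2(b) and 4 thus give
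$$\mathbb P_\theta(H_{0i}\text{ is rejected})=g_i(r)+g_i'(r)(\mathbb E_\theta J-r)+e_i,\qquad\sum_i|e_i|\le C\eta.\tag{8}$$
Summing over $i$ yields
$$\mathbb E_\theta J-1=r+g'(r)(\mathbb E_\theta J-r)+O(\eta).$$
Since $g'(r)\le1/4$, it follows that $|\mathbb E_\theta J-r|\le C$. Substituting this in (8) proves the lemma. ∎

**Lemma 6 (Worst-case risk of GBS).** *Suppose that (6) holds with $\Gamma_a$ in place of $\Gamma_\theta$. Then every $\theta\in\Theta(a,s)$ satisfies*
$$H(\theta,\varphi^\alpha)\le\Psi_a(u_\alpha)-\tfrac12\{\Gamma_\theta(u_\alpha)-\Gamma_a(u_\alpha)\}+C\eta.$$
*The maximal risk over $\Theta(a,s)$ differs from $\Psi_a(u_\alpha)$ by at most $C\eta$.*

**Proof of Lemma 6.** Since $\Gamma_\theta\ge\Gamma_a$, condition (6) holds for $\theta$, and its fixed point satisfies $r\ge r_\alpha$. Consequently,
$$r-r_\alpha\ge g(r_\alpha)-r_\alpha=\Gamma_\theta(u_\alpha)-\Gamma_a(u_\alpha).$$
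The quantities $\Psi_\theta(c_\alpha(r))$ and $\Psi_a(u_\alpha)$ are the values at $r$ and $r_\alpha$ of the same function $x\mapsto s+2mc_\alpha(x)-x$. By (7), its derivative is at most $8\alpha-1\le-1/2$. Lemma 5 gives the stated inequality. For the lower bound on the maximal risk, apply Lemma 5 with signal magnitudes exactly equal to $a$. ∎

**Lemma 7 (The optimal threshold and level).** *Under Assumption 1,*
$$t\asymp a_*,\qquad t^2-a_*^2\le CB^2,\qquad \Gamma_a(u_\circ)\gtrsim s.$$
*Moreover, $\alpha_\circ\lesssim1/a_*$, $\Gamma_a(c_{\alpha_\circ}(s))\gtrsim s$ and $u_{\alpha_\circ}=u_\circ$.*

**Proof of Lemma 7.** The equation for $u_\circ$ reads $\sum_jf_{a_j}(t)=2m\phi(t)$. Since $f_\mu\le2\phi(0)$, it implies $t^2\ge2\log(m/s)$. It also implies $2n\phi(t)\ge(s/K)\phi(t-a_j)$ for some $a_j\in[a_*-K,a_*+B]$. Taking logarithms gives
$$t\le a_*+\frac{(a_j-a_*)^2+2\log(2K)}{2a_j}\le a_*+\frac{CB^2}{a_*}.\tag{9}$$
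This proves the claims about $t$.

Comparing $u_\circ$ with the threshold $2\bar\Phi(a_*)$ gives
$$\Gamma_a(u_\circ)-mu_\circ\ge s\bar\Phi(K)/K-s/a_*\gtrsim s.$$
By Lemma 1(a), $mu_\circ=u_\circ\Gamma_a'(u_\circ)\lesssim s/a_*$. Thus $r_\circ=F_a(u_\circ)$ lies in $[s/C,2s]$, and $\alpha_\circ\lesssim1/a_*$.

By (2) and (3), $c_{\alpha_\circ}(r_\circ)=u_\circ$. Then (7) gives $c_{\alpha_\circ}(s)\ge u_\circ/4$, and concavity gives $\Gamma_a(c_{\alpha_\circ}(s))\gtrsim s$. Lemma 3(b) now identifies $r_\circ$ as the smallest positive fixed point. ∎

We turn to the lower bound for arbitrary rules. Abbreviate $L_{a_j},f_{a_j},W_{a_j}$ to $L_j,f_j,W_j$, and put $\gamma=\sum_jL_j$. The function $\gamma$ is increasing on $[0,\infty)$, and $\gamma(t)=m$.

Take independent variables $Y_j\sim f_j$, $1\le j\le s$, and $U_1,\dots,U_m\sim f_0=2\phi$. Let $Q_0$ be the law of their order statistics after deleting $U_m$. Let $Q_j$ be the corresponding law after deleting $Y_j$. For $y>0$, define
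$$d(y)=\min\{m,\gamma(y)\}-\inf_E\Big\{mQ_0(E)+\sum_jL_j(y)Q_j(E^c)\Big\},$$
where $E$ ranges over measurable sets.

For fixed $y$, write $\gamma=\gamma(y)$ and $k_j=L_j(y)/W_j(y)$, and define
$$A=\frac1\gamma\sum_{j=1}^sk_j\mathbf 1\{Y_j\le y\},\qquad A_j'=\frac1{mW_j(y)}\sum_{l=1}^mL_j(U_l)\mathbf 1\{U_l\le y\}.$$
Let $A'$ equal $A_j'$ for an independent index $j$ drawn with probabilities $L_j(y)/\gamma$. All these variables have mean one.

**Lemma 8 (Exchanging a signal and a null).** *We have*
$$M(\Theta(a,s))\ge\Psi_\circ-\int_0^\infty d(y)f_0(y)\,dy.$$
*The function $d$ is nondecreasing on $(0,t]$ and nonincreasing on $[t,\infty)$. If $\xi,\xi'>0$ satisfy $\xi/\xi'=m/\gamma$, then*
$$d(y)\le\frac\gamma{\xi'}\times\begin{cases}\mathbb E(A-\xi)_++\mathbb E(\xi'-A')_+,&y\le t,\\ \mathbb E(\xi-A)_++\mathbb E(A'-\xi')_+,&y\ge t.\end{cases}\tag{10}$$

The function $d$ measures what a rule can gain by looking at the other coordinates. Inequality (10) bounds this gain through sums of independent variables.

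**Proof of Lemma 8.** Draw $\theta$ by permuting $(a_1,\dots,a_s,0,\dots,0)$ uniformly and attaching independent random signs. Under this prior, the Bayes decision at coordinate $i$ depends only on $|X_i|$ and on the order statistics of the other absolute values. This pair has law $f_0\otimes Q_0$ when $i$ is null, which has probability $m/n$. It has law $f_j\otimes Q_j$ when $i$ carries signal $j$, which has probability $1/n$.

The total Bayes risk is therefore $\int\{\min(m,\gamma)-d\}f_0$. Since $\int\min(m,\gamma)f_0=\Psi_\circ$, the first claim follows.

Put $\bar Q=\gamma^{-1}\sum_jL_j(y)Q_j$. Then
$$d(y)=\sup_E\ \pm\{\gamma\bar Q(E)-mQ_0(E)\},$$
with the plus sign for $y\le t$ and the minus sign for $y\ge t$. The monotonicity of $d$ follows because each $L_j$ is increasing.

Let $\tilde Q_j$ be obtained from $Q_0$ by conditioning on $Y_j\le y$, and put $\tilde Q=\gamma^{-1}\sum_jL_j(y)\tilde Q_j$. In the experiment defining $Q_0$, we have $\tilde Q(E)=\mathbb E[A\mathbf 1_E]$.

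In the experiment defining $Q_j$, weighting by $L_j(U_l)\mathbf 1\{U_l\le y\}/W_j(y)$ gives $U_l$ the conditional law of $Y_j$ given $Y_j\le y$. The order statistics then have law $\tilde Q_j$. Averaging over $l$ and $j$ shows that $\tilde Q(E)=\mathbb E[A'\mathbf 1_E]$ in the experiment defining $\bar Q$.

Inequality (10) follows from these two representations and the identity
$$\gamma\bar Q-mQ_0=\frac\gamma{\xi'}\big\{(\xi'\bar Q-\tilde Q)+(\tilde Q-\xi Q_0)\big\}.\qquad∎$$

**Lemma 9 (Minimax lower bound).** *Under Assumption 1, $M(\Theta(a,s))\ge\Psi_\circ-CB/a_*$.*

**Proof of Lemma 9.** Put $t_\pm=t\pm1/t$, $w_j=1+(a_j-t)_+$ and $\lambda=mf_0(t)$. By Lemma 7, we can choose $\kappa\asymp B$ with $\kappa\ge4$ and $t^2\le a_*^2+\kappa^2$. Then $\kappa\lesssim t$ and $s\phi(\kappa)\le n\phi(t)\le\lambda$. By Lemma 8, it suffices to prove that $\int df_0\lesssim\kappa/t$.

*Step 1: likelihood ratios.* We claim that
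$$\sum_jL_j(y)w_j^p\lesssim m\kappa^p,\qquad 0\le y\le t_+,\quad p=0,1,2,3.\tag{11}$$
Indeed, $L_j(y)\le e^{a_j/t}L_j(t)$. The indices with $a_j\le t+\kappa$ thus contribute at most $C\kappa^p\gamma(t)$. An index with $x=a_j-t>\kappa$ contributes at most
$$2e^{1+x/t}(1+x)^p\phi(x)/f_0(t).$$
This expression decreases for $x\ge4$. Such indices therefore contribute at most $Cs\kappa^p\phi(\kappa)/f_0(t)\le Cm\kappa^p$ in total, which proves (11).

The function $\log\gamma$ is convex, with $\gamma(0)\le s$ and $\gamma(t)=m$. Hence
$$|\log\{\gamma(y)/m\}|\ge\sigma|y-t|\quad(y\ge0),\qquad\text{where }\sigma=t^{-1}\log(m/s)\asymp t.\tag{12}$$
By (11), $\gamma(t_+)\lesssim m$. Log-convexity gives $\gamma(t_-)\gamma(t_+)\ge m^2$. Thus $\gamma\asymp m$ on $[t_-,t_+]$, where also $f_0\asymp f_0(t)$.

*Step 2: moments.* Put $\Sigma_p=\sum_jL_j(y)k_j^p$. The independent nonnegative summands of $A$ are bounded by $k_j/\gamma$ and have means $L_j(y)/\gamma$. Those of $A_j'$ are bounded by $k_j/m$ and have means $1/m$. Expanding the central moments gives
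$$\operatorname{Var}A\le\frac{\Sigma_1}{\gamma^2},\qquad \operatorname{Var}A'\le\frac{\Sigma_1}{m\gamma},$$
$$\mathbb E(A-1)^4\lesssim\frac{\Sigma_1^2+\Sigma_3}{\gamma^4},\qquad \mathbb E(A'-1)^4\lesssim\frac{\Sigma_2}{m^2\gamma}+\frac{\Sigma_3}{m^3\gamma}.$$
By Lemma 1(b),
$$f_0(y)k_j\lesssim w_j+(t-y)_+,\qquad y\ge1.\tag{13}$$

*Step 3: the range $y\ge t_-$.* Put $\delta^2=\kappa/\lambda$. If $\delta\ge1$, the bound $d\le m$ gives $\int_{t_-}^\infty df_0\lesssim\lambda/t\le\kappa/t$.

Suppose that $\delta<1$. On $[t_-,t_+]$, (11) and (13) give $\Sigma_p\lesssim m^{p+1}\delta^{2p}$. By Step 2, for $x>0$,
$$\mathbb E(|A-1|-x)_++\mathbb E(|A'-1|-x)_+\lesssim\min(\delta,\ \delta^4/x^3).$$
Apply (10) with $\xi=1/\xi'=\sqrt{m/\gamma}$. By (12), both $|\xi-1|$ and $|\xi'-1|$ are at least $t|y-t|/C$. Therefore
$$d(y)\lesssim m\min\Big\{\delta,\ \frac{\delta^4}{(t|y-t|)^3}\Big\},\qquad t_-\le y\le t_+.$$
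The integral of $df_0$ over this interval is at most $C\lambda\delta^2/t=C\kappa/t$. For $y\ge t_+$, we have $d(y)\le d(t_+)\lesssim m\delta^4$. That range also contributes at most $C\kappa/t$.

*Step 4: the range $y\le t_-$.* By (12), $m/\gamma\ge e^{2\varepsilon}$ on this range, for a constant $\varepsilon>0$. Apply (10) with $\xi'=e^{-\varepsilon}$ and $\xi=e^{-\varepsilon}m/\gamma$. Then $\xi-1\gtrsim m/\gamma$, so
$$d(y)\lesssim\gamma\Big\{\frac{\operatorname{Var}A}{\xi-1}+\frac{\operatorname{Var}A'}{1-\xi'}\Big\}\lesssim\frac{\Sigma_1}m.$$
For $1\le y\le t_-$, use (13), the Cauchy–Schwarz inequality, (11) with $p=2$, and (12). They give
$$d(y)f_0(y)\lesssim(\kappa+t-y)\sqrt{\gamma/m}\le(\kappa+t-y)e^{-\sigma(t-y)/2}.$$
The integral of the right side over $[1,t_-]$ is $O(\kappa/t)$. Finally, on $(0,1]$ we have $d\le d(1)\lesssim te^{-\sigma(t-1)/2}\lesssim1/t$. ∎

The next two lemmas separate step-down rules from minimax rules. In both, $a_j\equiv\mu=a_*+b$.

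**Lemma 10 (Step-down rules do not beat the best threshold).** *Let all $s$ signals equal $\mu$. Every step-down rule $\varphi$ with deterministic critical values satisfies*
$$H(\theta,\varphi)\ge\Psi_a(\mathbb E_\theta V/m)\ge\Psi_\circ.$$

**Proof of Lemma 10.** Let $i$ be a null and $l$ a signal. The sample defining $J^i$ is obtained from the sample defining $J^l$ by replacing a uniform $p$-value with a stochastically smaller one. Hence $\mathbb E_\theta c_{J^l}\le\mathbb E_\theta c_{J^i}=\mathbb E_\theta V/m$. Lemma 2(b) and Jensen's inequality give
$$\mathbb E_\theta T=s-s\,\mathbb E_\theta G_\mu(c_{J^l})\ge s-sG_\mu(\mathbb E_\theta V/m).\qquad∎$$

**Lemma 11 (Improving on the best threshold).** *If $-K\le b\le Ka_*$ and $\Psi_\circ\ge1$, then $\Psi_\circ-M(\Theta_b)\gtrsim(1\vee b)/a_*$.*

**Proof of Lemma 11.** Put $v=mu_\circ$. The equation for $t$ and Mills' inequality give $v\ge s\phi(\mu-t)/(t+1)$, while $\Psi_\circ-v\le s\bar\Phi(\mu-t)$. By (9), $\mu-t\ge b_+/2-K-1$. Thus $\phi(\mu-t)/\bar\Phi(\mu-t)\gtrsim1\vee b$, and
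$$v/\Psi_\circ\gtrsim(1\vee b)/a_*.\tag{14}$$

Let $\varepsilon=\varepsilon_0/\sqrt{\Psi_\circ}$ and $u_\pm=(1\pm\varepsilon)u_\circ$. Here $\varepsilon_0$ is a small constant, and the constants $C$ below do not depend on it. On $[u_-,u_+]$, the derivative of $\log\Gamma_a'$ with respect to $\log u$ has absolute value at most $\mu/z(u)\le C$. Therefore
$$0\le\Psi_a(u_\pm)-\Psi_\circ\le C\varepsilon^2v.\tag{15}$$
Lemma 7 and concavity also give $p:=G_\mu(u_-)\gtrsim1$.

Write $N^I=N^I(u_-)$, and let $\mathbb P_a$ denote the law when all signals equal $\mu$. For a signal $i$, the variance of $N^i$ under $\mathbb P_a$ is at most $\Psi_a(u_-)\le2\Psi_\circ$. With probability at least $1/4$, therefore, $N^i$ is within $3\sqrt{\Psi_\circ}$ of its mean and no larger than a given median. Hence some integer $k$ satisfies
$$\mathbb P_a(N^i=k)\gtrsim\Psi_\circ^{-1/2},\qquad\mathbb P_a(N^i\ge k)\ge1/2.$$
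Consider the rule $\varphi$ that uses threshold $u_+$ if $N\le k$, and threshold $u_-$ otherwise.

Fix $\theta\in\Theta_b$, and put
$$p_i=G_{|\theta_i|}(u_-),\qquad\Delta_i=G_{|\theta_i|}(u_+)-p_i,\qquad\beta=\mathbb P_\theta(N\le k),\qquad D=\sum_{i\in S_\theta}(p_i-p).$$
Hypothesis $i$ is rejected with probability
$$p_i+\Delta_i\mathbb P_\theta(N^i\le k)=p_i+\beta\Delta_i+e_i,\qquad e_i=\Delta_ip_i\,\mathbb P_\theta(N^i=k).$$
It follows that
$$H(\theta,\varphi)=(1-\beta)\Psi_\theta(u_-)+\beta\Psi_\theta(u_+)+\sum_{i\notin S_\theta}e_i-\sum_{i\in S_\theta}e_i.$$

The choice of $k$ gives $1-\beta\ge p/2$. The null coordinates alone give $\operatorname{Var}_\theta N^i\gtrsim v$, so by (4) the first sum is at most $C\varepsilon\sqrt v\,u_\circ\le Cu_\circ$. Together with (15), these bounds yield
$$H(\theta,\varphi)\le\Psi_\circ+\frac{C\varepsilon_0^2v}{\Psi_\circ}+Cu_\circ-\frac DC-\sum_{i\in S_\theta}e_i.\tag{16}$$

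We claim that the last two terms subtract at least $\varepsilon_0v/(C\Psi_\circ)$. This is immediate if $D>\varepsilon_0v/\Psi_\circ$.

Otherwise $D\le\min(\varepsilon_0,\varepsilon v)$, and (15) gives
$$\sum_{i\in S_\theta}\Delta_i\ge2\varepsilon v-C\varepsilon^2v-D\ge\varepsilon v/2.$$
Couple the indicators $\mathbf 1\{P_l\le u_-\}$ monotonically under $\mathbb P_a$ and $\mathbb P_\theta$. Since $\operatorname{Var}_aN\gtrsim\Psi_\circ$, (4) gives, for each signal $i$,
$$\mathbb P_\theta(N^i=k)\ge\mathbb P_a(N^i=k)-\sum_{l\in S_\theta\setminus\{i\}}(p_l-p)\,\mathbb P_a(N^{\{i,l\}}=k)\ge\frac{C^{-1}-CD}{\sqrt{\Psi_\circ}}.$$
For small $\varepsilon_0$, we conclude that $\sum_{i\in S_\theta}e_i\gtrsim\varepsilon_0v/\Psi_\circ$. This proves the claim.

Now fix $\varepsilon_0$ small enough. Since $u_\circ\le s/m=o(1/a_*)$, (14) and (16) prove the lemma. ∎

It remains to study the choice of level.

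**Lemma 12 (Sensitivity to the level).** *Let $n/s\to\infty$ and $a_j\equiv\mu=a_*+b_n$, with $b_n\to b\in\mathbb R$. Then*
$$mu_\circ\sim\frac{s\phi(b)}{a_*},\qquad\alpha_\circ\sim\frac{\phi(b)}{\Phi(b)a_*},\qquad\frac{\Psi_\circ}s=\bar\Phi(b_n)+\frac{\phi(b_n)(1+\log2+b_n^2/2)}{a_*}+O(a_*^{-2}).$$
*If $\alpha$ satisfies (1), then $\Gamma_a(c_\alpha(s))\sim s\Phi(b)$, $z(u_\alpha)=a_*+o(1)$, and*
$$\Psi_a(u_\alpha)-\Psi_\circ=\{1+o(1)\}\frac{s\phi(b)}{a_*}\psi(\alpha/\alpha_\circ).$$

**Proof of Lemma 12.** The equation for $t$ gives $\mu t=(\mu^2+a_*^2)/2+\log2+O(s/n)$. Hence
$$\mu-t=b_n-\frac{b_n^2/2+\log2}{a_*}+O(a_*^{-2}),\qquad mu_\circ=sf_\mu(t)\frac{\bar\Phi(t)}{\phi(t)}=s\Big\{\frac{\phi(b_n)}{a_*}+O(a_*^{-2})\Big\}.$$
The first three claims follow.

Under (1), formula (5) gives $\Gamma_a(c_\alpha(s))\sim s\Phi(b)$. Lemma 3 then gives $u_\alpha\asymp\alpha s/n$. Uniformly for $u$ between $u_\alpha$ and $u_\circ$, we have $z=z(u)=a_*+o(1)$, and therefore
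$$F_a(u)\sim s\Phi(b),\qquad uF_a'(u)=o(s),\qquad u^2\Psi_a''(u)=s\,\frac{\bar\Phi(z)^2}{\phi(z)^2}\,\mu\tanh(\mu z)f_\mu(z)\sim\frac{s\phi(b)}{a_*}.$$
Taylor's formula yields
$$\Psi_a(u_\alpha)-\Psi_\circ=\int_{u_\circ}^{u_\alpha}(u_\alpha-u)\Psi_a''(u)\,du=\{1+o(1)\}\frac{s\phi(b)}{a_*}\psi(u_\alpha/u_\circ).$$

By (2), a level and its population threshold are related by $\alpha=u_\alpha e^{\omega(u_\alpha)}$, where
$$\omega(u)=\log\frac{n+1-F_a(u)}{(1-u)F_a(u)}.$$
On the same interval, $u\omega'(u)=o(1)$ and $\omega(u)=\log\{n/(s\Phi(b))\}+o(1)$. Thus $x=\log(\alpha/\alpha_\circ)$ and $x'=\log(u_\alpha/u_\circ)$ satisfy $|x-x'|=o(1)\min(1,|x'|)$. The logarithmic derivative of $\psi(e^x)$ is $O(1+1/|x|)$, so $\psi(e^{x'})=\{1+o(1)\}\psi(e^x)$. ∎

**Lemma 13 (Accuracy of the estimated level).** *In the setting of Theorem 4, let $\theta\in\Theta_b$, $\mu=a_*+b$ and $D=\sum_{i\in S_\theta}\min(1,|\theta_i|-\mu)$. Let $\tau$ and $\hat\alpha$ be computed from block 1. Let $\alpha_\circ'$ be the level (3) for $n_2$ coordinates and $s_2$ signals of size $\mu$.*

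*For large $n$, there are an event $\mathcal G$ and a variable $\Xi\ge0$, both determined by the split and the data in block 1, such that*
$$\mathbb P(\mathcal G^c)\le Ce^{-s/C},\qquad\mathbb E\,\Xi^4\le Cs^2.$$
*On $\mathcal G$, we have $s/4\le s_2\le3s/4$, $|\tau-a_*|<1$, and*
$$|\log(\hat\alpha/\alpha_\circ')|\le C(D+\Xi)/s\qquad\text{whenever }D+\Xi\le s/C.$$
*The same holds with the blocks exchanged.*

**Proof of Lemma 13.** Let $\mathcal G=\{s/4\le s_2\le3s/4,\ |\tau-a_*|<1\}$. The inequality of Hoeffding (1963) for sampling without replacement gives
$$\mathbb P(|s_2-\mathbb Es_2|\ge x)\le2e^{-2x^2/s}.\tag{17}$$

Condition on a split with $s/4\le s_2\le3s/4$. Let $N_y$ count the observations in block 1 with $|X_i|\ge y$, and put $\nu_y=2n_1\bar\Phi(y)$. The condition defining $\tau$ is $N_y\ge2\nu_y$.

For integers $4\le y\le a_*-1$, we have $\nu_y\ge2s$, so the mean of $N_y$ is at most $3\nu_y/2$. By (4), the condition holds with probability at most $e^{-\nu_y/16}$. Since $\nu_{y-1}\ge2\nu_y$, these probabilities sum to at most $Ce^{-s/C}$. For $y=\lceil a_*\rceil$, we have $\nu_y=o(s)$, while the mean of $N_y$ is at least $s/C$. There the condition fails with probability at most $e^{-s/C}$. This bounds $\mathbb P(\mathcal G^c)$.

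Define
$$\Xi=1+|s_2-\mathbb Es_2|+\sum_{y\in\mathbb Z\cap(a_*,\,a_*+3)}\big|N_y-\mathbb E(N_y\mid\text{split})\big|.$$
Each count in this sum has conditional mean at most $2s$. Together with (17), this gives $\mathbb E\,\Xi^4\le Cs^2$.

Put $\Delta=(D+\Xi)/s$. Every signal satisfies $0\le\pi_y(|\theta_i|)-\pi_y(\mu)\le\min(1,|\theta_i|-\mu)$. Hence, on $\mathcal G$,
$$\hat\pi_y=\frac sn\{\pi_y(\mu)+O(\Delta)\}\quad(y=\tau+1,\tau+2),\qquad\frac{s_2}{n_2}=\frac sn\{1+O(\Delta)\}.\tag{18}$$
Also $|\mu-\tau|\le|b|+1$, so $\pi_{\tau+1}(\mu)\gtrsim1$ and $\mu$ lies in the interval over which $\hat\mu$ is chosen.

Let $\varrho=\pi_{\tau+2}/\pi_{\tau+1}$. Uniformly for $|w|\le\log\tau$, the function $\varrho(\tau+w)$ and its derivative differ by $o(1)$ from $\Phi(w-2)/\Phi(w-1)$ and its derivative. Indeed, the omitted Gaussian tails and their derivatives are $O(e^{-\tau^2/2})$, whereas $\Phi(w-1)\ge e^{-(\log\tau)^2}$. The limiting ratio has a positive derivative everywhere, because $(\log\Phi)''<0$. Therefore
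$$|\varrho(\hat\mu)-\varrho(\mu)|\gtrsim\min(1,|\hat\mu-\mu|).$$
For small $\Delta$, (18) and the definition of $\hat\mu$ bound the left side by $C\Delta$. Consequently,
$$|\hat\mu-\mu|+|\log(\hat pn/s)|\le C\Delta.\tag{19}$$

Finally, consider $\mathcal A(p,\mu')$ on the region $|\log(pn/s)|\le1$, $|\mu'-\mu|\le1$. Its threshold $z=z(u)$ equals $a_*+O(1/a_*)$. Implicit differentiation gives
$$\frac{\partial z}{\partial\mu'}=\frac{\mu'\coth(\mu'z)-z}{\mu'}=O(1/a_*),\qquad\frac{\partial z}{\partial\log p}=-\frac{\coth(\mu'z)}{(1-p)\mu'}=O(1/a_*).$$
We also have $|d\log u/dz|\le z+1$ and $G_{\mu'}(u)\gtrsim1$. It follows that $\log u$, $\log F$ and $\log\mathcal A$ have bounded derivatives in $(\log p,\mu')$.

On this region $\mathcal A\asymp1/a_*$, so the truncation in step 3 of the procedure is inactive. Since $\alpha_\circ'=\mathcal A(s_2/n_2,\mu)\{1+O(1/n)\}$ and $\Delta\ge1/s$, (18) and (19) complete the proof. ∎
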